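\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hG}{\hat{\Gamma}}

\title{How Far Column Weighting Can Relax Incoherence in Neighborhood Selection for Matrix-variate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Neighborhood selection recovers the row graph of $n$ independent $p\times q$ matrix normal observations under an incoherence condition (Shin, Lim and Park, 2025). We ask when weighting the columns in the squared loss makes this condition unnecessary. Fix a bound $d\ge2$ on the degree and a bound $\kappa$ on the condition number of the row covariance, and let $n,p\to\infty$ with $q/(np)\to\gamma\in(0,1)$. For the OR rule with one penalty shared by all nodes, we find the exact boundary. If
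\[
(1-r)(\kappa-1)(\sqrt{d+1}-1)<2,
\]
an explicit weight recovers every such graph whose edges exceed a constant multiple of $\sqrt{\log p/(nq)}$. If the inequality is strictly reversed, we construct an example with edges of constant strength on which every penalty fails. Here $r=0$ for nonrandom weights, including the true inverse column covariance. For weights computed from the sample column covariance, the true one being unknown and unrestricted, $r=\gamma$. When the weights may use both matrices, $r=\sqrt\gamma$. The optimal data-dependent weights add a ridge to the row precision matrix, which improves its conditioning and preserves its graph. Finally, for $\gamma<1/3$ we give an example on which no weight, however it depends on the data, yields all the neighborhoods at a shared penalty.

\medskip
\noindent{\bf Keywords:} Gaussian graphical model; Kronecker product; irrepresentable condition; preconditioning; nodewise regression; phase transition.
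\end{abstract}

\section{Introduction}

Observations take the form of matrices when many variables are recorded under many conditions, as with electrodes followed over time. The standard model for such data is the matrix normal distribution \cite{dawid}, in which a $p\times q$ observation has row covariance $U$ and column covariance $V$. The zero pattern of $\Omega=U^{-1}$ is the conditional independence graph of the rows.

This graph has been estimated from $n$ independent observations by penalized likelihood \cite{leng,yin,zhou}, by multiple testing \cite{chen}, and recently by joint regression \cite{kim}. Shin, Lim and Park \cite{shin} extended the neighborhood selection of \cite{mb} to this model and proved exact recovery at the rate $\sqrt{\log p/(nq)}$. They assume bounded degree, bounded eigenvalues of $U$ and $V$, sample size conditions that include $n\gtrsim\log p$, and incoherence of $U$.

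Incoherence is restrictive, and a signed version of it is essentially necessary for the ordinary lasso \cite{zhao}. It can be avoided by changing the estimator \cite{clime,chen}. However, the estimator of \cite{shin} has an unused freedom of its own, because its loss gives all columns the same weight. Likelihood methods weight the columns by an estimate of $V^{-1}$, which serves to reduce variance. We ask whether a weight can also remove the need for incoherence.

In regression, weighting the observations for this purpose is called preconditioning. Jia and Rohe \cite{jia} showed that equalizing the singular values of the design removes the irrepresentable condition when there are at least as many observations as variables, and gave partial results in higher dimensions. Particular preconditioners are compared in \cite{wauthier}. The lower bounds of \cite{kelner} concern a different operation, a change of basis of the variables. Shah et al.\ \cite{shah} used the projection onto the span of the observations to estimate graphs under latent confounding. For matrix normal data this projection has a distribution free of $V$ \cite{hoff}, and invariance also yields error bounds for maximum likelihood that are free of condition numbers \cite{franks}. To our knowledge, no earlier work identifies the best preconditioner in a broad class or the point at which all its members fail.

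We do both for neighborhood selection with a shared penalty and the OR rule. Let the degree be at most $d\ge2$ and the condition number of $U$ at most $\kappa$, both fixed. Let $n,p\to\infty$ with $q/(np)\to\gamma\in(0,1)$. Then the boundary for recovering all such graphs with sufficiently strong edges is
\begin{equation}\label{eq:boundary}
\kappa^*(d,r)=1+\frac{2}{(1-r)(\sqrt{d+1}-1)},
\end{equation}
where $r$ is $0$, $\gamma$ or $\sqrt\gamma$ for the three classes of weights defined in Section~\ref{sec:weights}. Below the boundary, an explicit weight attains the rate of \cite{shin} without incoherence (Theorem~\ref{thm:upper}). Above it, every weight in the class fails (Theorem~\ref{thm:lower}). The main step of the converse is a rigidity property: to preserve all graphs, a weight in these classes must shift the diagonal of $\Omega$, and the size of the shift is limited by a radius of analyticity. For $\gamma<1/3$, a separate example shows that even weights chosen with full knowledge of the data and the parameters cannot yield all the neighborhoods (Theorem~\ref{thm:all}).

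Section 2 defines the weighted estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest absolute entry. Submatrices are written $A_{TT'}$, direct sums $A\oplus B$, coordinate vectors $e_a$, and the vector of ones $\mathbf 1$. Functions act on symmetric matrices through their eigenvalues. Positive constants $c,C$ do not depend on $n,p,q$ and may change from line to line.

\section{Method}

\subsection{Model and row graph}

Let $X^{(1)},\dots,X^{(n)}$ be independent $p\times q$ matrices with $\operatorname{vec}(X^{(i)})\sim N(0,V\otimes U)$, where $U,V\succ0$. Put $\cN(a)=\{b\ne a:\Omega_{ab}\ne0\}$, and let $E_U$ be the corresponding edge set. Stacking the observations vertically gives an $m\times q$ matrix
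\[
Y=\Sigma^{1/2}ZV^{1/2},\qquad m=np,\quad \Sigma=I_n\otimes U,
\]
where $Z$ has independent standard normal entries. The sample column covariance is $S=Y^\top Y/m$. For an $m\times m$ matrix $A$, let $\mathcal T(A)$ be the average of its $n$ diagonal $p\times p$ blocks.

\subsection{Weighted neighborhood selection}

A \emph{weight} is a nonzero positive semidefinite $q\times q$ matrix $M$. It defines the Gram matrix
\[
\hG=\frac1n\sum_{i=1}^nX^{(i)}M(X^{(i)})^\top=\mathcal T(YMY^\top).
\]
Given a penalty $\lambda>0$, shared by all nodes, we compute
\begin{equation}\label{eq:lasso}
\hat\theta^a\in\operatorname*{argmin}_{\theta\in\mathbb R^p,\ \theta_a=0}
\Big\{\tfrac12(e_a-\theta)^\top\hG(e_a-\theta)+\lambda\|\theta\|_1\Big\},\qquad a\in[p].
\end{equation}
Let $\widehat\cN(a)$ be the support of $\hat\theta^a$. The set $\hat E_{\rm OR}$ contains a pair if either endpoint selects the other, and $\hat E_{\rm AND}$ contains it if both do. Up to the scaling of $\lambda$, the choice $M=I$ is the estimator of \cite{shin}.

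\subsection{Choice of the weight}\label{sec:weights}

We distinguish three classes of rules for choosing $M$, and attach a number $r$ to each. Recall that $\gamma=\lim q/m$.
\begin{center}
\begin{tabular}{c|l|c|c}
Class & $M$ is a function of & $r$ & Proposed weight\\ \hline
(W0) & $V$, but not the data & $0$ & $V^{-1}/q$\\
(W1) & $S$, but not $V$ & $\gamma$ & $M_1$\\
(W2) & $S$ and $V$ & $\sqrt\gamma$ & $M_\eta$ with $\eta$ small
\end{tabular}
\end{center}
Here, for $\eta\in(0,1]$,
\begin{equation}\label{eq:weight}
M_\eta=\frac1m(S-\hat zV)^{-1},\qquad \hat z=(1-\eta)\lambda_{\min}(V^{-1}S).
\end{equation}

\begin{remark}\leavevmode
\begin{enumerate}
\item The weight $M_1=(Y^\top Y)^{-1}$ does not involve $V$. Using it amounts to orthonormalizing the columns of $Y$ and then running the unweighted procedure. We call this whitening.
\item For $\eta<1$, a multiple of $V$ is subtracted from $S$ before inversion, which is the opposite of the usual regularization.
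\item Class (W1) contains every shrinkage or graphical lasso estimate of $V^{-1}$ computed from $S$.
\end{enumerate}
\end{remark}

\section{Theoretical results}

We call $\Gamma\succ0$ $\alpha$-incoherent if $\|\Gamma_{TT}^{-1}\Gamma_{Tb}\|_1\le1-\alpha$ whenever $T=\cN(a)$ and $b\notin T\cup\{a\}$. Assumption 1 of \cite{shin} requires this of $U$. We use only the following conditions, none of which restricts $V$.

\begin{assumption}[Maximum degree]\label{as:deg}
$|\cN(a)|\le d$ for all $a$, where $d\ge2$ is fixed.
\end{assumption}

\begin{assumption}[Condition number]\label{as:cond}
$I\preceq\Omega\preceq\kappa I$, where $\kappa$ is fixed.
\end{assumption}

\noindent The lower bound is a normalization, since a scalar can be moved from $U$ to $V$.

\begin{assumption}[Dimensions]\label{as:dim}
$p\to\infty$ and $q/(np)\to\gamma\in(0,1)$. The sequence $n\ge1$ is arbitrary.
\end{assumption}

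Our first result describes what the weights \eqref{eq:weight} do to the Gram matrix.

\begin{theorem}[Ridge effect]\label{thm:ridge}
Suppose Assumptions \ref{as:cond} and \ref{as:dim} hold, and fix $\varepsilon>0$. Take either $\eta=1$ and $r=\gamma$, or a fixed $\eta\le\eta_0$ and $r=\sqrt\gamma$, where $\eta_0>0$ depends only on $\gamma$ and $\varepsilon$. Let $M=M_\eta$ and $\hat\beta=\tr(VM_\eta)$. With probability tending to one, uniformly in $U$ and $V$,
\[
\big\|\hG-(I+\Omega/\hat\beta)^{-1}\big\|_{\max}\le C\sqrt{\frac{\log p}{nq}},
\qquad \frac{r}{1-r}-\varepsilon\le\hat\beta\le C .
\]
\end{theorem}

The matrix $I+\Omega/\hat\beta$ has the same graph as $\Omega$ and is better conditioned. Deterministic equivalents of this form are well known for resolvents and random projections \cite{rubio,derezinski}. We include a proof because we need the entrywise rate with a data-dependent $\hat z$.

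\begin{theorem}[Support recovery]\label{thm:upper}
Suppose Assumptions \ref{as:deg}--\ref{as:dim} hold. Take one of the classes (W0)--(W2), with its $r$ and its proposed weight, and suppose that $\kappa<\kappa^*(d,r)$. For (W2), fix $\eta$ small enough in terms of $d,\kappa,\gamma$. With probability tending to one, uniformly in $U$ and $V$, the following hold for all $\lambda\ge C\sqrt{\log p/(nq)}$ and all $a\in[p]$.
\begin{itemize}
\item[(i)] No false inclusions: $\widehat\cN(a)\subset\cN(a)$.
\item[(ii)] No false exclusions: $b\in\widehat\cN(a)$ whenever $b\ne a$ and $|\Omega_{ab}|\ge C\lambda$.
\end{itemize}
In particular, $\hat E_{\rm AND}=\hat E_{\rm OR}=E_U$ if all edges satisfy the bound in (ii).
\end{theorem}

Our main result is that the boundary cannot be moved. Let $\mathcal R$ be the event that $\hat E_{\rm OR}=E_U$ for some $\lambda>0$ and some choice of minimizers in \eqref{eq:lasso}. This event allows any method of tuning the shared penalty.

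\begin{theorem}[Converse]\label{thm:lower}
Suppose Assumption \ref{as:dim} holds and $n\to\infty$. Take one of the classes (W0)--(W2), and let $d\ge2$ and $\kappa>\kappa^*(d,r)$. There is a matrix $\Omega_0$, depending only on $(d,\kappa,r)$, such that $\Omega=\Omega_0\oplus I$ satisfies Assumptions \ref{as:deg} and \ref{as:cond} and every sequence of measurable rules in the class obeys
\[
\sup_{V\succ0}\Prob_{U,V}(\mathcal R)\to0\quad\text{for (W0) and (W2)},\qquad
\inf_{V\succ0}\Prob_{U,V}(\mathcal R)\to0\quad\text{for (W1)}.
\]
\end{theorem}

The proof has two parts. Lemma~\ref{lem:gram} shows that any weight in the class turns $\Omega_0$ into approximately $\phi(\Omega_0)$, where $\phi$ belongs to an explicit compact family of analytic functions. Lemma~\ref{lem:example} constructs $\Omega_0$ from several components. Some of them force $1/\phi$ to be nearly affine. Analyticity then bounds its slope from below, and a further component violates the optimality conditions of the lasso.

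The last theorem places no restriction on how the weight is chosen.

\begin{theorem}[Arbitrary weights]\label{thm:all}
Fix $\gamma\in(0,1/3)$, and put $c_0=(1-\sqrt{3\gamma})/2$ and $L=5+6/c_0^2$. Let $U_0$ be the covariance of $(z_1+z_2,\ z_2,\ Lz_2+z_3)$ for independent standard normal $z_j$. Let $p$ be a multiple of $3$ and $U=I_{p/3}\otimes U_0$, so that the graph is a union of three-node paths. For all $n\ge1$, $q\le\gamma np$ and $V\succ0$, with probability at least $1-3e^{-c_0^2np/6}$, there is no pair $(M,\lambda)$ for which $\widehat\cN(a)=\cN(a)$ for all $a$.
\end{theorem}

We record some consequences.
\begin{enumerate}
\item The true $V^{-1}$ belongs to (W0), as does the identity. Thus the sample inverse $S^{-1}$ recovers a strictly larger range of condition numbers than the matrix it estimates. For $d=3$ and $\gamma=0.4$, the aspect ratio of the EEG data in \cite{shin}, the three boundaries are $3$, $4.33$ and $6.44$. For $\gamma=0.9$ they are $3$, $21$ and $39.97$.

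\item If $q\ge np$, keep the first $\lfloor\gamma'np\rfloor$ columns, with $\gamma'<1$ so large that $\kappa<\kappa^*(d,\gamma')$. Whitening then needs no incoherence for any fixed $d$ and $\kappa$, and detects edges above $C\sqrt{\log p/(n^2p)}$. This holds for every $V$, even with $n=1$.

\item One may also mix subjects, by regarding $[X^{(1)},\dots,X^{(n)}]$ as a single $p\times nq$ observation with column covariance $I_n\otimes V$. The previous remark then applies when $nq\ge p$. When $nq\le\gamma p$ with $\gamma<1/3$, Theorem~\ref{thm:all} excludes every $nq\times nq$ weight. So, for fixed $d$ and a large enough fixed $\kappa$, recovering all neighborhoods without incoherence by a shared preconditioner and penalty takes $nq$ of order $p$, even for edges of constant strength. The case $q=1$ is ordinary vector data.

\item In \eqref{eq:weight}, $V$ can be replaced by an estimate with $\|V^{-1/2}\hat VV^{-1/2}/t-I\|\le\delta=o(1)$ for some scalar $t>0$. This moves $\hat zV^{-1/2}\hat VV^{-1/2}$, and hence $\hG$, by $O(\delta)$. Theorem~\ref{thm:upper} then holds with $\delta$ added to $\sqrt{\log p/(nq)}$.

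\item Incoherence fails in familiar models. Consider the band matrix with entries $1,0.6,0.3$ in the homogeneous-variance simulations of \cite{shin}. Its symbol is $|a_0+a_1e^{it}+a_2e^{2it}|^2$ with $(a_0,a_1,a_2)\approx(0.756,0.520,0.397)$. For a central node $a$ and $p\to\infty$, the regression of node $a+3$ on $\cN(a)$ therefore has $\ell_1$ norm tending to $(a_1+a_2)/a_0\approx1.21$.
\end{enumerate}

\section{Discussion}

When $q$ is comparable to $np$, a weight estimated from the data biases the Gram matrix. For the weights \eqref{eq:weight} the bias falls on the diagonal of the precision matrix, where it helps graph recovery. Theorem~\ref{thm:lower} shows that, within (W1) and (W2), no other weight moves the boundary further for the OR rule.

Our lower bounds concern the estimator \eqref{eq:lasso}; they are not information-theoretic. They do not cover the AND rule alone, node-specific penalties, or prior standardization of the variables. We do not treat $\kappa=\kappa^*(d,r)$, and Theorem~\ref{thm:lower} requires $n\to\infty$. The unfavorable $V$ for (W1) may be very ill-conditioned. If $V$ is unknown but has bounded eigenvalues, our results only place the boundary between $\kappa^*(d,\gamma)$ and $\kappa^*(d,\sqrt\gamma)$. Finally, we do not know whether the constant $1/3$ in Theorem~\ref{thm:all} is best possible.

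\appendix
\section{Proofs of the theorems}

We repeatedly use the following bound \cite{ds}. For a standard Gaussian $N\times q$ matrix with $N\ge q$, each of the inequalities
\begin{equation}\label{eq:sv}
s_{\min}\ge\sqrt N-\sqrt q-t,\qquad s_{\max}\le\sqrt N+\sqrt q+t
\end{equation}
for its extreme singular values fails with probability at most $e^{-t^2/2}$.

\subsection{Proof of Theorem \ref{thm:ridge}}

Replacing $(Y,V)$ by $(YV^{-1/2},I)$ changes neither $\hG$ nor $\hat\beta$, so take $V=I$.

\subsubsection*{Truncation}
Let $x_0$ be a median of $\lambda_{\min}(S)$. Since $Z^\top Z/(\kappa m)\preceq S\preceq Z^\top Z/m$, \eqref{eq:sv} gives $c\le x_0\le4$ for large $p$. The singular values of $Y$ are $1$-Lipschitz in $Z$. By Gaussian concentration, the open event
\[
\mathcal A=\{|\lambda_{\min}(S)-x_0|<\eta x_0/4,\ \lambda_{\max}(S)<5\}
\]
has probability at least $1-e^{-cm}$. On it, $\hat z\le z_0:=(1-3\eta/4)x_0$ and $c\le\hat\beta\le C$.

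Let $\chi\ge0$ be a smooth cutoff with bounded derivative, equal to one on $[(1-\eta/4)x_0,5]$ and supported in $[(1-\eta/2)x_0,6]$. For $z\in[0,z_0]$ put
\[
g_z(x)=\frac{\chi(x)}{x-z},\quad G_z=g_z(S),\quad P_z=\frac{YG_zY^\top}m,\quad \beta_z=\frac{\tr G_z}m,\quad\bar\beta_z=\E\beta_z .
\]
On $\mathcal A$ we have $\hG=\mathcal T(P_{\hat z})$ and $\hat\beta=\beta_{\hat z}$.

\subsubsection*{Fluctuations}
The matrices $G_z$, $YG_z/\sqrt m$ and $P_z$ are blocks of the functions $g_z(x^2)$, $xg_z(x^2)$ and $x^2g_z(x^2)$ applied to $m^{-1/2}\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant. Hence these matrices and their $z$-derivatives are $Cm^{-1/2}$-Lipschitz in $Z$.

Now $|\mathcal T(A)_{ab}|\le\|A\|_F/\sqrt n$. So each entry of $\mathcal T(P_z-\E P_z)$ has sub-Gaussian norm at most $C/\sqrt{nm}$, and similarly $\beta_z-\bar\beta_z$ has sub-Gaussian norm at most $C/m$. The same bounds hold for the $z$-derivatives. They extend to the suprema over $z$, because $\sup_z|F(z)|\le|F(0)|+\int_0^{z_0}|F'(z)|\,dz$. A union bound gives, with probability tending to one,
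\begin{equation}\label{eq:fluct}
\sup_z\|\mathcal T(P_z-\E P_z)\|_{\max}+\sup_z|\beta_z-\bar\beta_z|\le C\sqrt{\log p/(nm)} .
\end{equation}

\subsubsection*{Expectation}
Gaussian integration by parts gives
$\E(\Sigma^{-1}P_z)_{kl}=m^{-1}\sum_j\E\,\partial(G_zY^\top)_{jl}/\partial Y_{kj}$.
On $\mathcal A$ we have $G_z=(S-zI)^{-1}$, and differentiation yields
\[
\frac1m\sum_j\frac{\partial(G_zY^\top)_{jl}}{\partial Y_{kj}}
=\Big(\beta_zI-\beta_zP_z-\frac{YG_z^2Y^\top}{m^2}\Big)_{kl}.
\]
Off $\mathcal A$ both sides are bounded, so that event contributes at most $Cme^{-cm}$ in spectral norm. Also $\|P_z\|\le C$, $\|YG_z^2Y^\top\|\le Cm$ and $\E|\beta_z-\bar\beta_z|\le C/m$. Therefore
\[
\|(\Sigma^{-1}+\bar\beta_zI)\E P_z-\bar\beta_zI\|\le C/m .
\]
The map $\beta\mapsto\beta(\Omega+\beta I)^{-1}$ is $1$-Lipschitz on $[0,\infty)$, and $1/m\le1/\sqrt{nm}$. Together with \eqref{eq:fluct}, this proves the first assertion.

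\subsubsection*{Size of the ridge}
On $\mathcal A$ we have $\tr(\hG)/p=\tr(SG_{\hat z})/m=q/m+\hat z\hat\beta$. By the first assertion,
\begin{equation}\label{eq:zeta}
\hat z=\zeta(\hat\beta)+o_P(1),\qquad \zeta(\beta):=\frac1p\tr(\Omega+\beta I)^{-1}-\frac\gamma\beta .
\end{equation}
If $\eta=1$, then $\hat z=0$, so $\gamma/\hat\beta\le1/(1+\hat\beta)+o_P(1)$. This is the claim with $r=\gamma$.

For small $\eta$, put $\beta_*=\sqrt\gamma/(1-\sqrt\gamma)$. We claim that
\begin{equation}\label{eq:gordon}
\lambda_{\min}(S)\ge\zeta(\beta_*)-o_P(1).
\end{equation}
We may assume $\zeta(\beta_*)>0$. Gordon's inequality, in the form given in \cite{toh}, states that for $x,y$ ranging over compact sets and independent standard Gaussian vectors $g,h$,
\[
\Prob\big(\min_x\max_yy^\top Zx<t\big)\le2\,\Prob\big(\min_x\max_y\{\|x\|g^\top y+\|y\|h^\top x\}\le t\big).
\]
With the constraints $\|x\|=1$ and $y^\top\Sigma^{-1}y\le1$, the first min-max is $s_{\min}(Y)$. In the second, choose $y$ on the boundary and proportional to $(\Sigma^{-1}+\beta_*I)^{-1}g$. Write $a_j=p^{-1}\tr(\Omega+\beta_*I)^{-j}$. The law of large numbers gives
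\[
\frac{g^\top y-\|y\|\|h\|}{\sqrt m}=\frac{a_1-\sqrt{\gamma a_2}}{\sqrt{a_1-\beta_*a_2}}+o_P(1).
\]
The numerator is positive, since $a_1>\beta_*a_2$ and $a_1>\gamma/\beta_*$. By the arithmetic--geometric mean inequality, its square is at least $(a_1-\beta_*a_2)(a_1-\gamma/\beta_*)$. This proves \eqref{eq:gordon}.

On $(0,\beta_*)$ we have $\zeta'(\beta)\ge\gamma/\beta^2-(1+\beta)^{-2}>0$. Hence $\zeta(\beta)\le\zeta(\beta_*)-c_\varepsilon$ for $0<\beta\le\beta_*-\varepsilon$, where $c_\varepsilon>0$ depends only on $\gamma$ and $\varepsilon$. On the other hand, \eqref{eq:zeta} and \eqref{eq:gordon} give $\zeta(\hat\beta)\ge\zeta(\beta_*)-5\eta-o_P(1)$. Taking $\eta_0=\min(1,c_\varepsilon/6)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

For (W1) and (W2), put $\Gamma=(I+\Omega/\hat\beta)^{-1}$ and apply Theorem~\ref{thm:ridge}. For (W0), $\hG$ is the sample covariance of $nq$ independent $N(0,U)$ vectors. In that case put $\Gamma=U$ and $\hat\beta=0$, and apply the Hanson--Wright inequality \cite{rv}. In all cases, with probability tending to one,
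\[
\|\hG-\Gamma\|_{\max}\le\delta:=C\sqrt{\log p/(nq)},
\]
the eigenvalues of $\Gamma$ lie in $[c,1]$, and its condition number is at most $1+(\kappa-1)/(1+\hat\beta)$.

Put
\[
\kappa_d=\kappa^*(d,0)=\frac{\sqrt{d+1}+1}{\sqrt{d+1}-1},\qquad\text{so that}\qquad\frac{\kappa_d-1}{2\sqrt{\kappa_d}}=\frac1{\sqrt d}.
\]
The hypothesis reads $1+(1-r)(\kappa-1)<\kappa_d$. For small $\varepsilon$ in Theorem~\ref{thm:ridge}, the condition number of $\Gamma$ is thus at most a constant $\kappa'<\kappa_d$. By Lemma~\ref{lem:kant}, $\Gamma$ is $\alpha$-incoherent for a constant $\alpha>0$.

We finish with the primal-dual witness argument \cite{wain}. Fix $a$ and $T=\cN(a)$. The minimizer of \eqref{eq:lasso} among vectors supported on $T$ is $\tilde\theta=\hG_{TT}^{-1}(\hG_{Ta}-\lambda s)$ for some $s\in[-1,1]^T$. For $b\notin T\cup\{a\}$ we have $\Gamma_{ba}=\Gamma_{bT}\Gamma_{TT}^{-1}\Gamma_{Ta}$, because $\Gamma^{-1}$ has the graph of $\Omega$. Hence
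\[
|\hG_{ba}-\hG_{bT}\tilde\theta|\le C\delta+(1-\alpha+C\delta)\lambda<\lambda
\]
once $p$ is large and $\lambda/\delta$ exceeds a constant. Strict dual feasibility and $\hG_{TT}\succ0$ make $\tilde\theta$ the unique minimizer of \eqref{eq:lasso}, which proves (i). Finally, $\tilde\theta$ is within $C\lambda$ of $\Gamma_{TT}^{-1}\Gamma_{Ta}=-\Omega_{Ta}/(\Omega_{aa}+\hat\beta)$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For $r\in[0,1)$, let $\Phi_r$ be the family of functions
\begin{equation}\label{eq:Phi}
\phi(\omega)=\frac1\omega\int\frac{\pi(dw)}{|1-w(1-1/\omega)|^2},\qquad\omega\in[1,\kappa],
\end{equation}
where $\pi$ is a probability measure on the disc $\{w\in\mathbb C:|w|\le r\}$. This family is compact in the uniform norm. Its members satisfy $\phi(1)=1$ and $(4\kappa)^{-1}\le\phi\le(1-r)^{-2}$. Take $\Omega_0$ and $\delta$ from Lemma~\ref{lem:example}, and let $\hG_0$ be the corresponding block of $\hG$.

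First suppose that $V=I$ and that $M$ is of one of the three types in Lemma~\ref{lem:gram}. If $\hat E_{\rm OR}=E_U$, then $\hat\theta^p=0$, because node $p$ is isolated. Thus $\lambda\ge\max_{b\ne p}|\hG_{pb}|$. By Lemma~\ref{lem:gram}, with probability tending to one, every such $\lambda$ satisfies
\[
\|\hG_0-\psi(\Omega_0)\|\le\delta\min(\lambda,1),
\]
where $\psi$ is within $\delta$ of a member of $\Phi_r$. Lemma~\ref{lem:example} then excludes $\hat E_{\rm OR}=E_U$. Hence $\Prob(\mathcal R)\to0$. This holds along every sequence of such weights, and therefore uniformly over them.

The event $\mathcal R$ is unchanged by rescaling $M$. For (W0) and (W2), replacing $(Y,M)$ by $(YV^{-1/2},V^{1/2}MV^{1/2})$ and rescaling gives a weight of type 0 or type 2, respectively. This proves those cases.

For (W1) we average over the triangular group, as in the Hunt--Stein argument \cite{js}. Normalize the rule so that $\tr(MS)=1$. Write $\Sigma^{1/2}Z=OR_0$, where $O$ has orthonormal columns and $R_0$ is upper triangular with positive diagonal. Such triangular matrices form a solvable, hence amenable, group. By Reiter's condition \cite{paterson}, for every compact subset there is a probability measure $\Pi$ on the group whose left translates by that subset are all as close to $\Pi$ in total variation as we wish.

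Draw $R\sim\Pi$ independently of $Z$, and take $V=R^\top R$ and $Y=OR_0R$. Then
\[
\hG=m\,\mathcal T(O\tilde MO^\top),\qquad \tilde M=(R_0R)M(R_0R)^\top/m .
\]
The matrix $\tilde M$ has trace one. It is a function of $R_0R$, because $mS=(R_0R)^\top(R_0R)$. Choose $\Pi$ so that $(O,R_0R)$ is within $1/p$ of $(O,R)$ in total variation. Up to that error, $\tilde M$ is independent of $O$. The $\Pi$-average of $\Prob_{U,V}(\mathcal R)$ is thus at most $1/p$ plus the supremum of $\Prob(\mathcal R)$ over weights of type 1. This tends to zero, and so does the infimum over $V$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Suppose that all neighborhoods are correct, and label one path $1,2,3$. The optimality conditions for its endpoints give signs $s_1,s_3$ with
\begin{gather*}
\hG_{22}\hat\theta^1_2=\hG_{12}-\lambda s_1,\qquad \hG_{22}\hat\theta^3_2=\hG_{23}-\lambda s_3,\\
|\hG_{13}-\hG_{23}\hat\theta^1_2|\le\lambda,\qquad|\hG_{13}-\hG_{12}\hat\theta^3_2|\le\lambda .
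\end{gather*}
Eliminating $\hG_{13}$ and multiplying by $\hG_{22}/\lambda$, we obtain $|\hG_{23}s_1-\hG_{12}s_3|\le2\hG_{22}$. Since $\hG\succeq0$, this implies the linear inequality
\[
\hG_{23}-\tfrac52\hG_{22}-\tfrac12\hG_{11}\le0 .
\]
Sum it over the paths, and write $V^{1/2}MV^{1/2}=\sum_jv_jv_j^\top$ with $v_j\ne0$. We get $\sum_jQ(v_j)\le0$, where, for independent standard Gaussian $(m/3)\times q$ matrices $Z_1,Z_2,Z_3$,
\begin{align*}
Q(v)&=\langle Z_2v,LZ_2v+Z_3v\rangle-\tfrac52\|Z_2v\|^2-\tfrac12\|Z_1v+Z_2v\|^2\\
&\ge(L-4)\|Z_2v\|^2-\|Z_1v\|^2-\tfrac12\|Z_3v\|^2 .
\end{align*}
By \eqref{eq:sv}, with the stated probability, $s_{\min}(Z_2)^2\ge c_0^2m/3$ and $\|Z_1\|^2,\|Z_3\|^2\le4m/3$. This event does not involve $M$ or $\lambda$. On it, $Q(v)\ge\{(L-4)c_0^2-6\}\|v\|^2m/3>0$ for all $v\ne0$, a contradiction. \qed

\section{Supporting lemmas}

\subsection{Lemma \ref{lem:kant}}

\begin{lemma}\label{lem:kant}
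If $\Gamma\succ0$ has condition number at most $\kappa'$ and $b\notin T$, then
$\|\Gamma_{TT}^{-1}\Gamma_{Tb}\|_1\le\sqrt{|T|}\,(\kappa'-1)/(2\sqrt{\kappa'})$.
\end{lemma}

\begin{proof}
Let $A$ be the submatrix on $T\cup\{b\}$, $\theta=\Gamma_{TT}^{-1}\Gamma_{Tb}$, and $v=e_b-\theta$. Then $Av=(v^\top Av)e_b$. The Kantorovich inequality $\|v\|\|Av\|\le\frac{1+\kappa'}{2\sqrt{\kappa'}}v^\top Av$ gives $1+\|\theta\|^2\le(1+\kappa')^2/(4\kappa')$. Now use $\|\theta\|_1\le\sqrt{|T|}\|\theta\|$.
\end{proof}

\subsection{Lemma \ref{lem:example}}

The main components below have two nonadjacent nodes with common neighbors, a pattern also used in \cite{mein}.

\begin{lemma}\label{lem:example}
Let $d\ge2$, $r\in[0,1)$ and $\kappa>\kappa^*(d,r)$. There exist a matrix $\Omega_0$, with maximum degree $d$ and spectrum in $[1,\kappa]$, and a number $\delta>0$ with the following property. Let $\Omega=\Omega_0\oplus I$, and let $\psi$ be within $\delta$ of a member of $\Phi_r$ on the spectrum of $\Omega_0$. If
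$\|\hG_0-\psi(\Omega_0)\|\le\delta\min(\lambda,1)$, then $\hat E_{\rm OR}\ne E_U$.
\end{lemma}

\begin{proof}
For $\delta\le1/(8\kappa)$, all such $\psi$ take values in $[1/K,K]$, where $K$ depends only on $\kappa$ and $r$. Write $h=1/\psi$, and let $D_\psi(\omega)$ be the second divided difference of $h$ at $1,\omega,\kappa$. Fix $\kappa_1$ with $\kappa_d<\kappa_1<1+(1-r)(\kappa-1)$.

\subsubsection*{(1) Rigidity}
There are a finite nonempty set $\mathcal G\subset(1,\kappa)$ and a number $\delta_1>0$ such that, for $\psi$ within $\delta_1$ of a member of $\Phi_r$ on $\mathcal G\cup\{1,\kappa\}$,
\begin{equation}\label{eq:rigid}\max_{\omega\in\mathcal G}|D_\psi(\omega)|\le\delta_1\quad\Longrightarrow\quad\psi(1)/\psi(\kappa)\ge\kappa_1 .
\end{equation}
Suppose not. Take increasing sets $\mathcal G$ with dense union, and let $\delta_1\to0$. By compactness, some $\phi\in\Phi_r$ has $D_\phi\equiv0$ and $1/\phi(\kappa)\le\kappa_1$. Thus $1/\phi(\omega)=1+t(\omega-1)$ with $t<1-r$. In the variable $u=1-1/\omega$, this reads
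\[
\{1-(1-t)u\}\int\frac{\pi(dw)}{(1-wu)(1-\bar wu)}=1 .
\]
The left side is analytic for $|u|<1/r$, so the identity holds throughout that disc. But the left side vanishes at $u=1/(1-t)$, which lies in the disc. This contradiction proves \eqref{eq:rigid}.

\subsubsection*{(2) The components}
For $\omega\in(1,\kappa)$ and $\epsilon>0$, put $\Lambda=\operatorname{diag}(1,\omega,\kappa)$ and $v=(\sqrt{\kappa_d},\epsilon,1)^\top$. Orthonormalize $v,\Lambda v,\Lambda^2v$, in this order, to obtain $f_3,f_2,f_1$. The matrix $J=(f_i^\top\Lambda f_j)_{ij}$ has spectrum $\{1,\omega,\kappa\}$, with $J_{13}=0$ and $J_{12}J_{23}\ne0$.

As $\epsilon\to0$, the vectors $f_3$ and $f_2$ tend to unit multiples of $(\sqrt{\kappa_d},0,1)$ and $(-1,0,\sqrt{\kappa_d})$. Hence $J_{12}\to0$ and, uniformly over $\psi$ with values in $[1/K,K]$,
\begin{equation}\label{eq:limit}
\frac{\sqrt d\,|\psi(J)_{23}|}{\psi(J)_{22}}-F\Big(\frac{\psi(1)}{\psi(\kappa)}\Big)\to0,\qquad F(x):=\frac{\sqrt{d\kappa_d}\,|x-1|}{x+\kappa_d}.
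\end{equation}
The function $F$ increases on $[1,\infty)$, and $F(\kappa_d)=1$. Define $\tau>0$ by $F(\kappa_1)=1+4\tau$.

Take nodes $\{a\}\cup T\cup\{b\}$ with $|T|=d$. Let $B(\omega,\epsilon)$ act as $J$ on the orthonormal vectors $e_a,\mathbf 1_T/\sqrt d,e_b$, and as the scalar $J_{22}$ on their orthogonal complement. Its spectrum lies in $[1,\kappa]$. Its $T\times T$ block is $J_{22}I$, so its graph is complete bipartite between $\{a,b\}$ and $T$.

Let $\Gamma=\psi(B(\omega,\epsilon))$. Then
\[
\Gamma_{TT}^{-1}\Gamma_{Ta}=\frac{\psi(J)_{12}}{\sqrt d\,\psi(J)_{22}}\mathbf 1,\qquad
\Gamma_{TT}^{-1}\Gamma_{Tb}=\frac{\psi(J)_{23}}{\sqrt d\,\psi(J)_{22}}\mathbf 1 .
\]
Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
h(J)=h(1)I+\frac{h(\kappa)-h(1)}{\kappa-1}(J-I)+D_\psi(\omega)(J-I)(J-\kappa I).
\end{equation}
In particular, $(\Gamma^{-1})_{ab}=J_{12}J_{23}D_\psi(\omega)$. Inverting the $\{a,b\}$ block of $\Gamma^{-1}$ shows that the partial covariance of $a$ and $b$ given $T$ is $-\mu J_{12}J_{23}D_\psi(\omega)$, for some $\mu\in[K^{-2},K^2]$.

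Suppose that $\widehat\cN(a)\subset T$. The optimality conditions give a subgradient $s\in[-1,1]^T$ with $\hat\theta^a_T=\hG_{TT}^{-1}(\hG_{Ta}-\lambda s)$ and $|\hG_{ba}-\hG_{bT}\hat\theta^a_T|\le\lambda$. Replacing $\hG$ by $\Gamma$, we obtain for small $\delta$
\begin{gather}
\Big\|\hat\theta^a_T-\frac{\psi(J)_{12}}{\sqrt d\,\psi(J)_{22}}\mathbf 1\Big\|\le C\lambda,\label{eq:k1}\\
\Big|-\mu J_{12}J_{23}D_\psi(\omega)+\lambda\frac{\psi(J)_{23}}{\sqrt d\,\psi(J)_{22}}\mathbf 1^\top s\Big|\le(1+C\delta)\lambda,\label{eq:k2}
\end{gather}
where $C$ depends only on $d$ and $K$.

\subsubsection*{(3) The example}
Fix $\omega_0\in\mathcal G$. Let $\Omega_0$ be the direct sum of
\begin{itemize}
\item the matrices $B(\omega,1)$ for $\omega\in\mathcal G$;
\item the matrix $B(\omega_0,\epsilon)$;
\item the $2\times2$ matrix obtained by rotating $\operatorname{diag}(1,\kappa)$ through an angle $\epsilon'>0$.
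\end{itemize}
We choose $\epsilon$ first, and then $\epsilon'$ and $\delta$. Suppose that $\hat E_{\rm OR}=E_U$, so that no node selects a non-neighbor.

One endpoint of the last component selects the other. Therefore $\lambda$ is at most the absolute value of the corresponding entry of $\hG$, which is at most $K\epsilon'+\delta\lambda$. Hence $\lambda\le2K\epsilon'$.

Applying \eqref{eq:k2} to the components $B(\omega,1)$ gives
\begin{equation}\label{eq:D}
\max_{\omega\in\mathcal G}|D_\psi(\omega)|\le C_1\lambda\le2KC_1\epsilon',
\end{equation}
where $C_1$ does not depend on $\epsilon,\epsilon',\delta$. For small $\epsilon'$ and $\delta$, \eqref{eq:rigid} gives $\psi(1)/\psi(\kappa)\ge\kappa_1$.

Now let $J$ belong to $B(\omega_0,\epsilon)$. By \eqref{eq:limit}, we can fix $\epsilon$ so that, for all $\psi$ with values in $[1/K,K]$ and $\psi(1)/\psi(\kappa)\ge\kappa_1$,
\[
K^2C_1|J_{12}J_{23}|\le\tau,\qquad\sqrt d\,|\psi(J)_{23}|/\psi(J)_{22}\ge1+3\tau .
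\]
We have $h(\kappa)-h(1)\ge(\kappa_1-1)/K$. So \eqref{eq:newton} and the cofactor formula give
\[
|\psi(J)_{12}|=\frac{|h(J)_{12}h(J)_{33}-h(J)_{13}h(J)_{23}|}{\det h(J)}\ge|J_{12}|\big(c-C|D_\psi(\omega_0)|\big).
\]
For small $\epsilon'$, \eqref{eq:D} and \eqref{eq:k1} show that all coordinates of $\hat\theta^a_T$ are nonzero and have the same sign. Hence $s=\pm\mathbf 1$. Then \eqref{eq:k2} and \eqref{eq:D} yield $(1+3\tau)\lambda-\tau\lambda\le(1+C\delta)\lambda$, which is false when $C\delta<2\tau$.
\end{proof}

\subsection{Lemma \ref{lem:gram}}

The kernel that appears for type 2 below is a form of the eigenvector overlap of \cite{lp}. We need it uniformly over all weights, which we obtain by conditioning on $S$.

\begin{lemma}\label{lem:gram}
Suppose Assumption \ref{as:dim} holds, $n\to\infty$, $V=I$, and $\Omega=\Omega_0\oplus I$ for a fixed $k\times k$ matrix $\Omega_0$ with spectrum in $[1,\kappa]$. Consider weights of the following types.
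\begin{description}
\item[Type 0 ($r=0$).] $M$ is nonrandom and $\tr M=1$.
\item[Type 1 ($r=\gamma$).] $M=mR_0^{-1}\tilde MR_0^{-\top}$, where $Y=OR_0$ is the QR factorization and $\tilde M\succeq0$ is nonrandom with trace one.
\item[Type 2 ($r=\sqrt\gamma$).] $M$ is a function of $S$ and $\tr(MS)=1$.
\end{description}
Put $\sigma=\|M\|_F/\sqrt n$. Then $\sigma=o_P(1)$, and there is a random function $\psi$ on the spectrum of $\Omega_0$ such that
\begin{itemize}
\item[(a)] the uniform distance from $\psi$ to $\Phi_r$ on that spectrum is $o_P(1)$;
\item[(b)] $\|\hG_0-\psi(\Omega_0)\|=O_P(\sigma)$;
\item[(c)] $\max_{b\ne p}|\hG_{pb}|/\sigma\to\infty$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
For type 0, take $\psi(\omega)=1/\omega$. The entries of $\hG_0$ are unbiased for those of $\psi(\Omega_0)$ and have variance at most $2\sigma^2\le2/n$. Given the rows $x_1,\dots,x_n$ of node $p$, the entries $\hG_{pb}$, $k<b<p$, are independent centered normal variables. Their variance is $n^{-2}\sum_i\|Mx_i\|^2=(1+o_P(1))\sigma^2$. This proves (a)--(c).

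A weight of type 1 is also of type 2, since $R_0$ is the Cholesky factor of $mS$. We therefore treat type 2 first, and sharpen (a) for type 1 at the end.

\subsubsection*{(1) Preliminaries}
Rotating the first $k$ rows of each observation leaves $S$ unchanged, so we may take $\Omega_0=\operatorname{diag}(\omega_1,\dots,\omega_k)$. Let $Y_0$ hold the $nk$ rows of $Y$ that belong to the first $k$ nodes, and let $Y_1$ hold the other $m'=m-nk$ rows. Put $\Sigma_0=I_n\otimes\Omega_0^{-1}$ and $W=Y_1^\top Y_1$.

Since $W\preceq mS\preceq Z^\top Z$, \eqref{eq:sv} shows that the spectra of $S$ and $W/m$ lie within $o_P(1)$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. We work on the event that the spectrum of $S$ lies in $[(1-\sqrt\gamma)^2/2,5]$. There $\tr M\le C$, so $\sigma\le C/\sqrt n$.

Let $Y_{0j}$ and $W_j$ be formed from the first $j$ columns. Uniformly in $j\le q$,
\begin{equation}\label{eq:wishart}
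\E\Big\|Y_{0j}W_j^{-1}Y_{0j}^\top-\frac j{m-j}\Sigma_0\Big\|^2\to0 .
\end{equation}
To see this, condition on $W_j$. The Hanson--Wright inequality and a net bound the $L^2$ norm of $\|Y_{0j}W_j^{-1}Y_{0j}^\top-\tr(W_j^{-1})\Sigma_0\|$ by $C(\sqrt{nkq}+nk)\|W_j^{-1}\|$. The tail bound
\[
\Prob\Big(\|W_j^{-1}\|^{1/2}\ge\frac{te\sqrt{m'}}{m'-j+1}\Big)\le t^{-(m'-j+1)},\qquad t\ge1,
\]
of \cite[Proposition 10.4]{hmt} gives $\E\|W_j^{-1}\|^2\le C/m^2$. Finally, by the inverse Wishart moment formulas, $\tr(W_j^{-1})$ has mean $j/(m'-j-1)$ and variance $O(m^{-2})$. As $nk/m=k/p\to0$, \eqref{eq:wishart} follows.

\subsubsection*{(2) Proof of (b)}
By the Wishart density of $W=mS-Y_0^\top Y_0$, the conditional density of $Y_0$ given $S$ is proportional to $e^{-\Psi}$ on the convex set $\{Y_0^\top Y_0\prec mS\}$, where
\[
\Psi=\frac12\tr\{Y_0^\top(\Sigma_0^{-1}-I)Y_0\}-\frac{m'-q-1}2\log\det\{I-Y_0(mS)^{-1}Y_0^\top\}.
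\]
The first term is convex. Also $-\log\det(I-AA^\top)=\sum_{j\ge1}\tr\{(AA^\top)^j\}/j$, and every term of this series is convex in $A$. The term $j=1$ gives $\nabla^2\Psi\succeq cI$. By the Brascamp--Lieb inequality \cite{bl},
\begin{equation}\label{eq:poincare}
\operatorname{Var}(f(Y_0)\mid S)\le C\,\E(\|\nabla f\|_F^2\mid S)
\end{equation}
for smooth $f$.

Let $y_{il}$ be the row of node $l$ in subject $i$. The conditional law is invariant under sign changes of rows, and under permutations of rows with the same value of $\omega_l$. Hence
\[
\E(y_{il}y_{il'}^\top\mid S)=\mathbb I(l=l')N_{\omega_l}
\]
for matrices $N_\omega$ that depend only on $S$ and $\omega$. By \eqref{eq:poincare}, $\|N_\omega\|\le C$.

Define $\psi(\omega)=\tr(MN_\omega)$, so that $\E(\hG_0\mid S)=\psi(\Omega_0)$. By \eqref{eq:poincare}, each entry of $\hG_0$ has conditional variance at most $Cn^{-2}\cdot n\|M\|_F^2=C\sigma^2$. This proves (b).

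\subsubsection*{(3) Proof of (a) for type 2}
Since $Y_0W^{-1}=(I+Y_0W^{-1}Y_0^\top)Y_0(mS)^{-1}$,
\[
\nabla\Psi=(\Sigma_0^{-1}-I)Y_0+\Xi\,Y_0S^{-1},\qquad \Xi=\frac{m'-q-1}m(I+Y_0W^{-1}Y_0^\top).
\]
By \eqref{eq:wishart}, $\E\|\Xi-\bar\Xi\|^2\to0$, where $\bar\Xi=(1-\gamma)I+\gamma\Sigma_0$.

The density vanishes to high order at the boundary of its support. For unit vectors $v,v'$, integration by parts therefore gives
\[
\E\{(v^\top y_{il})(v'^\top\nabla_{y_{il}}\Psi)\mid S\}=v^\top v'.
\]
Average over $i$ and replace $\Xi$ by $\bar\Xi$. The error is at most
\[
n^{-1}\E\big(\|\Xi-\bar\Xi\|\,\|Y_0v\|\,\|Y_0S^{-1}v'\|\mid S\big)\le C\,\E(\|\Xi-\bar\Xi\|^2\mid S)^{1/2},
\]
because \eqref{eq:poincare} implies $\E(\|Y_0v\|^4\mid S)\le Cn^2$. This bound does not depend on $v,v'$. Thus
\[
\big\|N_\omega\{(\omega-1)I+(1-\gamma+\gamma/\omega)S^{-1}\}-I\big\|=o_P(1).
\]
Let $(x_j,v_j)$ be the eigenpairs of $S$, and put $\pi_j=x_jv_j^\top Mv_j$. These numbers are nonnegative and sum to one. We obtain
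\[
\psi(\omega)=\sum_j\frac{\pi_j}{(\omega-1)x_j+1-\gamma+\gamma/\omega}+o_P(1).
\]
Every $x\in[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$ equals $|1-w|^2$ for some $w$ with $|w|=\sqrt\gamma$. For this $w$,
\[
(\omega-1)x+1-\gamma+\gamma/\omega=\omega\,|1-w(1-1/\omega)|^2 .
\]
Comparison with \eqref{eq:Phi} proves (a).

\subsubsection*{(4) Proof of (c)}
Condition on $Y_0$ and $W$, which determine $M$. The law of $Y_1$ is then invariant under orthogonal transformations on the left. So, up to a multiple of the identity, $Y_1MY_1^\top$ is distributed as $HAH^\top$, where $H$ is a Haar orthogonal matrix of size $m'$ and $A$ is fixed, symmetric and traceless. The rank of $Y_1MY_1^\top$ is at most $q$. Hence, with probability tending to one,
\[
\|A\|_F^2\ge(1-q/m')\|W^{1/2}MW^{1/2}\|_F^2\ge cm^2\|M\|_F^2 .
\]
Let $H_b$ hold the $n$ rows of $H$ that belong to node $b$. For $k<b<p$,
\[
n\hG_{pb}=\tr(A'H_b^\top),\qquad A'=H_pA(I-H_p^\top H_p),
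\]
and $\|A'\|_F^2=\|H_pA\|_F^2-\|H_pAH_p^\top\|_F^2$.

For symmetric $A_1,A_2$, the standard fourth moments of $H$ give
\[
\operatorname{Var}\tr(A_1HA_2H^\top)\le\frac{2\|A_1\|_F^2\|A_2\|_F^2}{(m'-1)(m'+2)}.
\]
So $\|H_pA\|_F^2$ has mean $n\|A\|_F^2/m'$ and variance $O(n\|A\|_F^4/m^2)$, while $\|H_pAH_p^\top\|_F^2$ has mean $O(n^2\|A\|_F^2/m^2)$. As $n,p\to\infty$, it follows that $\|A'\|_F^2=(1+o_P(1))n\|A\|_F^2/m'$.

Given $H_p$, the other rows of $H$ form a Haar matrix on the orthogonal complement of its row space. A linear function of a Haar matrix of size $N$, scaled to variance one, is within $2\sqrt3/(N-1)$ of $N(0,1)$ in total variation \cite{meckes}. By the Cram\'er--Wold device, any fixed number of the entries $\hG_{pb}$, divided by $\|A'\|_F/(n\sqrt{m'-n})$, converge to independent standard normal variables. The divisor is at least $c\sigma$ with probability tending to one, and the number of entries is arbitrary. This proves (c).

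\subsubsection*{(5) Proof of (a) for type 1}
Fix $l\le k$. Let $o_j$ be the $j$th column of $O$, and let $o_j^{(l)}\in\mathbb R^n$ be its part belonging to node $l$. Then
\[
\hG_{ll}=\sum_{j,j'}\tilde M_{jj'}\xi_{jj'},\qquad\xi_{jj'}=\frac mn\langle o_j^{(l)},o_{j'}^{(l)}\rangle .
\]
Let $Q$ be the projection orthogonal to the first $j-1$ columns of $Y$. Given those columns, $o_j=g/\|g\|$ with $g\sim N(0,Q\Sigma Q)$. This covariance has at least $m-q$ nonzero eigenvalues, all in $[1/\kappa,1]$. So the conditional mean of $(x^\top o_j)^4$ is at most $C\|x\|^4/m^2$ for every $x$. It follows that $\E\xi_{jj}^2\le C$ and that $\E\xi_{jj'}^2\le C/n$ for $j\ne j'$.

The law of $O$ is invariant under sign changes of its columns. The terms with $j<j'$ are therefore centered and uncorrelated, and the off-diagonal sum has second moment at most $C\|\tilde M\|_F^2/n\to0$.

For the diagonal terms, put $t_j=(j-1)/m$ and $u=1-1/\omega_l$. Since $I-\Sigma$ has rank $o(m)$, we have $\|g\|^2/m=1-t_j+o_P(1)$. The block of $Q$ on the rows of $Y_0$ is
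\[
Q_0=(I+Y_{0,j-1}W_{j-1}^{-1}Y_{0,j-1}^\top)^{-1},
\]
and the same block of $Q\Sigma Q$ is $Q_0-Q_0(I-\Sigma_0)Q_0$. By \eqref{eq:wishart}, the diagonal entries of the latter at node $l$ all equal
\[
\frac{1-t_j}{1-t_ju}-u\Big(\frac{1-t_j}{1-t_ju}\Big)^2+o_P(1)=\frac{1-t_j}{\omega_l(1-t_ju)^2}+o_P(1),
\]
with a common bound on the errors. Given $Q$, the average of the $n$ corresponding squared entries of $g$ has variance at most $2/n$. Hence
\[
\xi_{jj}-\frac1{\omega_l(1-t_ju)^2}\to0
\]
in probability, uniformly in $j$. The convergence also holds in $L^1$, since $\E\xi_{jj}^2\le C$. Combining this with (b),
\[
\psi(\omega_l)=\hG_{ll}+o_P(1)=\frac1{\omega_l}\sum_j\frac{\tilde M_{jj}}{\{1-t_j(1-1/\omega_l)\}^2}+o_P(1).
\]
The numbers $\tilde M_{jj}$ are nonnegative and sum to one, and $0\le t_j\le\gamma+o(1)$. This proves (a) with $r=\gamma$.
\end{proof}

\end{document}
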